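\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Entropy Threshold for Uniform Debiasing\\ of Nonparametric M-Estimands in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

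\begin{abstract}
Automatic debiased machine learning defines one function, such as a risk minimizer over a working model $\Theta$, and provides root-$n$ inference on its smooth functionals. We determine when this can hold uniformly under misspecification. We allow any bounded estimand that equals the true function whenever the latter lies in $\Theta$, whatever loss or equation defines it. In the Gaussian white noise model, a bounded convex $\Theta$ admits such an estimand with every smooth functional uniformly root-$n$ estimable if and only if its metric entropy is $O(\log^5(1/\eps))$. Necessity does not require convexity. Sufficiency requires only a variance bound in place of Gaussian noise, and is attained by a convex penalized M-estimand. When the entropy has order $\eps^{-p}$, no estimand with totally bounded range permits a rate faster than $n^{-2/(4+p)}$ for all linear functionals. This rate is attained if $\Theta$ has linear approximations of matching order. The lower bounds extend to bounded regression with known design for working models that contain suitable hypercubes. In that setting, a ball of periodic analytic functions admits uniform root-$n$ debiasing exactly when there are at most four covariates.
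\end{abstract}

\section{Introduction}

Many scientific targets are summaries of an unknown function, such as a regression function or a conditional treatment effect. Since a model for that function may be wrong, the target is often defined by projection. One takes the member of the working model with the smallest population risk and reports its summaries. For parametric working models, this gives inference that does not depend on the model being correct \citep{white,buja}.

\citet{vdl} develop this program for infinite-dimensional \emph{M-estimands}, extending the automatic debiased machine learning (autoDML) of \citet{cns}. Their working model is a linear space. Given one M-estimand, a single procedure debiases its smooth functionals, provided the nuisance functions are learned fast enough. For nonlinear functionals, the M-estimand must be learned faster than $n^{-1/4}$. They note that the geometry extends to convex working models when the constraint does not bind, and they ask what structure makes automatic debiasing possible.

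The choice of working model presents a difficulty. Over an infinite-dimensional linear space, no learner converges uniformly, so the rate condition is a further assumption about the data distribution. Over a small convex class, such as a ball of smooth functions, the rate condition can be proved under arbitrary misspecification. But then the constraint may bind, and the debiasing theory no longer applies. One might hope to remove the difficulty with a better correction, a different loss, or a softened constraint. We show that, beyond a precise level of complexity, none of these can succeed.

\subsection{Contributions of this work}

We consider all bounded function-valued estimands that agree with the true function when it lies in a bounded working model $\Theta$. The estimator may be chosen separately for each functional, but its accuracy must be uniform over a model containing a neighborhood of the convex hull of $\Theta$. Let $\log N(\eps)$ be the metric entropy of $\Theta$.

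\begin{enumerate}[label=(\roman*)]
\item In Gaussian white noise and for convex $\Theta$, some estimand has all its smooth functionals root-$n$ estimable if and only if
\[
\log N(\eps)=O\bigl(\log^5(1/\eps)\bigr).
\]
More generally, the rate $(\log n)^\beta n^{-1/2}$ corresponds exactly to the exponent $5+4\beta$ (Theorem~\ref{thm:threshold}). The necessity holds for nonconvex $\Theta$ too.

\item In the same experiment, if $\log N(\eps)\asymp\eps^{-p}$, then no estimand with totally bounded range permits a rate faster than $n^{-2/(4+p)}$ for all linear functionals. This is sharp when the Kolmogorov widths of $\Theta$ are $O(m^{-1/p})$ (Theorem~\ref{thm:poly}). For projections onto $\Theta$, the lower bound holds even when the misspecification vanishes at that same rate (Theorem~\ref{thm:local}).

\item We obtain corresponding results for bounded regression with a known uniform design in $D$ covariates (Corollary~\ref{cor:reg}). A periodic analytic ball admits root-$n$ debiasing exactly when $D\le4$. For a H\"older ball, and estimands whose squared norm can be estimated consistently, the threshold for root-$n$ estimation of weighted averages is $D/4$ derivatives of the weight. It does not depend on the smoothness of the working model.
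\end{enumerate}

The obstruction comes from requiring all targets to be functionals of one function. In white noise, under the usual entropy integral condition, each smooth functional has its own extension that is uniformly root-$n$ estimable (Proposition~\ref{prop:target}).

Section~\ref{sec:overview} gives the framework, examples and related work. Section~\ref{sec:lower} presents the inequality behind the lower bounds. Section~\ref{sec:est} constructs the estimands and estimators, and Section~\ref{sec:theory} states the main results. Proofs are in the appendices.

\section{Overview of the framework}\label{sec:overview}

\subsection{Estimands and risks}

Let $Z_1,\dots,Z_n$ be i.i.d.\ from $P\in\cP$, and let $\cH$ be a real separable Hilbert space. Each observation determines a known linear map $h\mapsto Z(h)$ with $E_PZ(h)=\ip{f_P}{h}$. We call $f_P$ the true function. It minimizes the risk of the loss
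\[
\ell(Z,\theta)=\tfrac12\|\theta\|^2-Z(\theta)
\]
over $\cH$. This is the quadratic loss in the running example of \citet{vdl}.

A \emph{working model} is a nonempty set $\Theta\subset\{\theta:\|\theta\|\le1/2\}$. An \emph{estimand for $\Theta$} is any map $P\mapsto\theta_P\in\cH$ such that
\begin{equation}\label{eq:estimand}
\sup_{P\in\cP}\|\theta_P\|<\infty,\qquad \theta_P=f_P\ \text{ whenever } f_P\in\Theta .
\end{equation}
The minimizer of $P\ell(\cdot,\theta)$ over $\Theta$ is one example. So is the minimizer of any other Fisher-consistent loss over $\Theta$ or over a larger bounded class. We do not require $\theta_P\in\Theta$, continuity, or a variational definition.

A functional $\psi:\cH\to\mathbb R$ is \emph{smooth} if it is Fr\'echet differentiable with Lipschitz gradient. Its minimax risk is
\[
R_n(\psi):=\inf_{T}\sup_{P\in\cP}\bigl[E_P\{T(Z_1,\dots,Z_n)-\psi(\theta_P)\}^2\bigr]^{1/2}.
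\]
We write $R_n(a)$ when $\psi=\ip{a}{\cdot}$, and $q_n$ when $\psi=\|\cdot\|^2$. For the rates considered here, a uniform bound in probability implies the same bound on $R_n$ (Lemma~\ref{lem:boost}).

Let $N(\eps)$ be the smallest number of closed $\eps$-balls covering $\Theta$. The Kolmogorov widths are $w_m:=\inf_{\dim V\le m}\sup_{\theta\in\Theta}\dist(\theta,V)$, where $V$ ranges over linear subspaces. We write $\lesssim$ for inequality up to a constant that does not depend on $n$, the scale, or the dimension under discussion.

\subsection{Connections to classical theory}

The following informal argument explains the exponent five. A random perturbation of size $\tau$, spread over $d$ directions, cannot be detected with $n\approx\sqrt d/\tau^2$ observations \citep{ingster}. Suppose every linear functional of the estimand is root-$n$ estimable. Such a perturbation then moves each fixed linear functional by at most about $n^{-1/2}\approx\tau d^{-1/4}$. Thus the estimand is nearly harmonic for a random walk with these steps.

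A bounded harmonic function must be constant, whereas the estimand is the identity on $\Theta$. We make this conflict quantitative. Each doubling of $\tau$ changes the average slope of the estimand by $O(d^{-1/4})$. If $\Theta$ has dimension $d$ at scale $\eps$, the slope is one at that scale. It must be near zero at a fixed scale, or else the squared norm could not be estimated. There are about $\log(1/\eps)$ doublings in between, so $d\lesssim\log^4(1/\eps)$. Summing these local dimensions over scales gives entropy $\log^5(1/\eps)$. The matching construction lets the slope fall by an equal amount at every doubling.

\subsection{Examples}

\begin{example}[White noise]\label{ex:G}
Let $Z(h)=\ip fh+W(h)$, where $W$ is a centered Gaussian process with $EW(h)W(h')=\ip h{h'}$. We denote the law of $Z$ by $P_f$.
\end{example}

\begin{example}[Bounded regression]\label{ex:R}
Let $Z=(X,Y)$, where $X$ has a known law $\mu$ and $|Y|\le1$. Take $\cH=L^2(\mu)$ and $Z(h)=Yh(X)$, so that $f_P$ is the regression function. Here $P_f$ denotes the law with $Y\in\{-1,1\}$ and regression function $f$. If $a$ is a density ratio, then $\ip a{\theta_P}$ is the mean prediction in a shifted population. Replacing $Y$ by a scaled inverse probability weighted contrast gives conditional treatment effects in a randomized trial.
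\end{example}

\subsection{Related work}

For linear working models of growing dimension, \citet{lin} and \citet{chang} extend the range in which projection parameters admit root-$n$ inference. For a nonlinear class, \citet{jankowski} obtains root-$n$ limits for suitably regular linear functionals of the misspecified Grenander estimator. \citet{chen} study shape constraints within debiased machine learning. These works concern specified estimands. We optimize over the estimand as well.

The closest negative result is that of \citet{ritov}, who show that a finite information bound does not imply root-$n$ estimability. \citet{bkw} and \citet{jin} give sharp lower bounds when only the accuracy of pilot estimators is known, and \citet{gu} separate the roles of approximation and stochastic error. \citet{hirano} and \citet{lns} treat specified nondifferentiable targets. None of these results rules out redefining the estimand outside the working model, and Theorem~\ref{thm:threshold} shows that redefinition succeeds for some infinite-dimensional models. The plug-in property of \citet{br03} asks for one \emph{estimator} that serves many functionals. We ask for one \emph{estimand} and permit a different estimator for each functional. To our knowledge, this question has not been resolved before.

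Several of our tools are standard. The scaling $d^{1/4}n^{-1/2}$ and the estimation of a squared norm from cross products come from signal detection and quadratic functional estimation \citep{br88,ingster}; \citet{jia} relate testing and estimation rates for orthosymmetric classes. Lemma~\ref{lem:hide} is a form of the constrained risk inequality of \citet{brown}. The use of exchangeability follows a familiar proof of the Liouville theorem of \citet{choquet}. Lemma~\ref{lem:boost} uses the interval method of \citet{devroye}, and the simplex bound on widths is a known device \citep[see][]{li}.

\section{A multiscale lower bound}\label{sec:lower}

\subsection{Conditions on the model}

The upper bounds use the first condition below, and the lower bounds use the second.

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*]
\item\label{A1} \emph{(Variance bound).} $\Var_PZ(h)\le\|h\|^2$ for all $h\in\cH$ and $P\in\cP$.
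\item\label{A2} \emph{(Room for misspecification).} For some $\delta\in(0,1/4]$, the model $\cP$ contains $P_f$ for every $f$ in
\[
\cN:=\{f:\|f-g\|_*\le\delta\text{ for some }g\in\conv\Theta\},
\]
in one of two cases:
\begin{itemize}
\item[(G)] $P_f$ is as in Example~\ref{ex:G}, and $\|\cdot\|_*=\|\cdot\|$;
\item[(R)] $P_f$ is as in Example~\ref{ex:R}, $\|\cdot\|_*=\|\cdot\|_\infty$, and $\|\theta\|_\infty\le1/2$ on $\Theta$.
\end{itemize}
\end{enumerate}
Both examples satisfy \ref{A1}. The constant $\delta$ may be arbitrarily small. Under \ref{A2}, define
\[
\rho_n:=\sup_{\|a\|_*\le1}R_n(a).
\]
In regression, lower bounds on $\rho_n$ therefore concern bounded weights.

\begin{definition}\label{def:dim}
Let $d\ge2$. We say that $\Theta$ \emph{has dimension $d$ at scale $\eps$} in the following situations.
\begin{itemize}
\item[(G)] $\Theta$ contains at least $e^d$ points with pairwise distances in $[\eps,4\eps]$. In this case set $\kappa:=1/4$.
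\item[(R)] For a fixed $\kappa>0$, there are $u\in\Theta$ and functions $h_1,\dots,h_d$ such that $u+\eps\sum_k\omega_kh_k\in\Theta$ for all $\omega\in\{-1,1\}^d$, and
\[
\textstyle\sum_k|h_k|\le1,\qquad \max_k\int|h_k|\,d\mu\le1/d,\qquad\sum_k\|h_k\|^2\ge\kappa .
\]
\end{itemize}
\end{definition}
Case (G) is local metric entropy and imposes no structure on $\Theta$. Case (R) asks for a hypercube of the kind used in Assouad's lemma. Our proof uses it to enlarge perturbations while keeping the regression function bounded.

\subsection{The inequality}

\begin{theorem}[Multiscale inequality]\label{thm:multi}
Assume \ref{A2}, and consider any estimand for $\Theta$ with $\rho_n\to0$ and $q_n\to0$. There are $\eps_0>0$ and $d_0<\infty$, depending on the estimand, $\delta$ and $\kappa$, such that the following holds. If $\Theta$ has dimension $d\ge d_0$ at a scale $\eps\le\eps_0$, then
\begin{equation}\label{eq:multi}
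\sum_{k\ge0:\ 2^k\le\sqrt d/\eps^2}2^{k/2}\rho_{2^k}\ \ge\ \frac{\kappa}{340}\,d^{1/4}.
\end{equation}
\end{theorem}

Each summand is the ratio of the risk to the parametric rate at one sample size. The choice of estimand can move error between sample sizes, but it cannot make their sum smaller than order $d^{1/4}$.

\section{Debiasing with soft constraints}\label{sec:est}

\subsection{Proposed estimands}

Let $E_1,E_2,\dots$ be orthogonal subspaces with projections $\Pi_j$ and dimensions at most $d_j$, where $d_j\ge1$. Choose radii $\eps_j>0$ and numbers $\lambda_j\ge1$, and put $\bar\eps_j:=\eps_je^{\lambda_j-1}$. Suppose that
\begin{equation}\label{eq:blocks}
\Theta\subset\overline{\textstyle\bigoplus_jE_j},\qquad\sup_{\theta\in\Theta}\|\Pi_j\theta\|\le\eps_j,\qquad\sum_j\bar\eps_j<\infty .
\end{equation}
We shrink each block by a factor that decreases linearly in the logarithm of its norm:
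\begin{equation}\label{eq:soft}
\theta_P:=\sum_j\varphi_j(\|\Pi_jf_P\|)\,\Pi_jf_P,\qquad
\varphi_j(t):=\begin{cases}1,&t\le\eps_j,\\ 1-\lambda_j^{-1}\log(t/\eps_j),&\eps_j\le t\le\bar\eps_j,\\ \bar\eps_j/(\lambda_jt),&t\ge\bar\eps_j.\end{cases}
\end{equation}
When all $\lambda_j=1$, this is the projection onto a compact product of balls. Larger values spread the effect of each constraint over many scales.

\subsection{Proposed estimators}

Split the sample into three parts of size $\lfloor n/3\rfloor$, and let $\sigma:=\lfloor n/3\rfloor^{-1/2}$ and $b_j:=\sigma d_j^{1/4}$. Let $\hat f_j^{(i)}\in E_j$ represent the sample mean of $h\mapsto Z(h)$ on $E_j$ in part $i$. Estimate the block norm by
\[
\hat t_j:=\max\bigl\{\ip{\hat f_j^{(1)}}{\hat f_j^{(2)}},\ \eps_j^2,\ b_j^2\bigr\}^{1/2}.
\]
For a truncation level $J$, our estimator of $\ip a{\theta_P}$ is
\[
T_n(a):=\sum_{j\le J}\varphi_j(\hat t_j)\,\ip a{\hat f_j^{(3)}} .
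\]
The plug-in estimator of the whole function is $\hat\theta:=\sum_{j\le J}\varphi_j(\|\hat f_j^{(1)}\|)\hat f_j^{(1)}$. For a smooth functional, we compute $\hat\theta$ and $T_n$ on separate halves of the sample and use the one-step estimator
\begin{equation}\label{eq:onestep}
\psi(\hat\theta)+T_n(\nabla\psi(\hat\theta))-\ip{\nabla\psi(\hat\theta)}{\hat\theta}.
\end{equation}

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \eqref{eq:blocks}. Then \eqref{eq:soft} is an estimand for $\Theta$. It minimizes $P\ell(\cdot,\theta)+\pen(\theta)$ over a compact convex set, for a convex penalty that vanishes on $\Theta$. With $\eta_j:=\sqrt2\,\sigma+b_j\min(1,b_j/\eps_j)$, every $P\in\cP$ satisfies
\begin{align}
E_P|T_n(a)-\ip a{\theta_P}|&\le\sigma\|a\|+13\sum_{j\le J}\frac{\eta_j}{\lambda_j}\|\Pi_ja\|+\sum_{j>J}\bar\eps_j\|\Pi_ja\|,\label{eq:lin}\\
E_P\|\hat\theta-\theta_P\|^2&\le\sigma^2\sum_{j\le J}d_j+\sum_{j>J}\bar\eps_j^{\,2}.\label{eq:pilot}
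\end{align}
\end{theorem}

A block costs at most order $\sigma d_j^{1/4}/\lambda_j$. Its constraint thus has no effect on the rate once it is spread over about $d_j^{1/4}$ scales, the number suggested by Theorem~\ref{thm:multi}.

\section{Theoretical results}\label{sec:theory}

\subsection{The entropy threshold}

Our main result is the case $\beta=0$ of the following theorem.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Assume \ref{A1} and case (G) of \ref{A2}, and let $\Theta$ be convex. Fix $\beta\ge0$ and put $r_n:=(\log en)^\beta n^{-1/2}$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some estimand for $\Theta$ satisfies $R_n(\psi)=O(r_n)$ for every smooth functional $\psi$.
\item Some estimand for $\Theta$ satisfies $q_n\to0$ and $R_n(a)=O(r_n)$ for every $a\in\cH$.
\item $\log N(\eps)=O(\log^{5+4\beta}(1/\eps))$ as $\eps\to0$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) do not need convexity. The implication (iii)$\Rightarrow$(i) does not need \ref{A2}, and the estimand can be taken of the form \eqref{eq:soft}.
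\end{theorem}

The constants in (i) and (ii) may depend on the functional. The theorem excludes every working model of polynomial entropy, however small the exponent. The condition for uniform debiasing is therefore far more restrictive than the condition $\log N(\eps)\lesssim\eps^{-p}$, $p<2$, that gives learning rates faster than $n^{-1/4}$.

\subsection{Polynomial entropy and vanishing misspecification}

\begin{theorem}[Optimal rate]\label{thm:poly}
Let $p>0$.
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{A2}. In case (G), suppose $\limsup_{\eps\to0}\eps^p\log N(\eps)>0$. In case (R), suppose $\Theta$ has dimension $d\gtrsim\eps^{-p}$ along a sequence of scales $\eps\to0$. If an estimand for $\Theta$ has totally bounded range, or has $q_n\to0$, then
\[
\limsup_{n\to\infty}n^{2/(4+p)}\rho_n>0 .
\]
Moreover, for every positive sequence $r_n=o(n^{-2/(4+p)})$, the weights $a$ with $\limsup_nR_n(a)/r_n=\infty$ form a dense $G_\delta$ set for $\|\cdot\|_*$.
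\item Assume \ref{A1} and $w_m=O(m^{-1/p})$. Then the projection onto some compact convex set containing $\Theta$ satisfies $\sup_{\|a\|\le1}R_n(a)=O(n^{-2/(4+p)})$.
\end{enumerate}
\end{theorem}

Part (i) applies to every Fisher-consistent M-estimand over a totally bounded class containing $\Theta$. In regression, density of the exceptional weights shows that they include a density ratio with values in $[1/2,2]$. The failure is therefore not caused by poor overlap.

For M-estimands over $\Theta$ itself, a shrinking neighborhood of the model is enough.

\begin{theorem}[Vanishing misspecification]\label{thm:local}
Assume \ref{A2} and $\log N(\eps)\lesssim\eps^{-p}$, where $p>0$. In case (G), suppose also $\log N(\eps)\gtrsim\eps^{-p}$ for small $\eps$. In case (R), suppose that for every small $\eps$ the model has dimension $d\gtrsim\eps^{-p}$ at some scale in $[\eps,C_0\eps]$, with $C_0$ fixed. Let the estimand satisfy
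\begin{equation}\label{eq:quasi}
\theta_P\in\Theta,\qquad\|\theta_P-f_P\|\le L\,\dist(f_P,\Theta)
\end{equation}
for some $L<\infty$. There are $c,C>0$ such that $\rho_n\ge c\,n^{-2/(4+p)}$ for all large $n$, even if $\cP$ is restricted to those $P_f$ with $f$ within $Cn^{-2/(4+p)}$ of $\Theta$ in $\|\cdot\|_*$.
\end{theorem}

Condition \eqref{eq:quasi} holds for a minimizer over $\Theta$ of any loss whose excess risk is bounded above and below by multiples of $\|\theta-f_P\|^2$. When $p<4$, the permitted misspecification is $o(n^{-1/4})$. By contrast, under exact specification and \ref{A1}, the sample mean of $Z(a)$ has risk at most $\|a\|n^{-1/2}$.

\subsection{Regression with analytic and H\"older working models}

Let $\widehat\theta(\nu)$, $\nu\in\mathbb Z^D$, denote Fourier coefficients. We use a H\"older norm $\|\cdot\|_{C^s}$ that dominates the supremum norm, and set $\|\cdot\|_{C^0}:=\|\cdot\|_\infty$.

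\begin{corollary}\label{cor:reg}
Let $\cP$ consist of all laws in Example~\ref{ex:R}, with $\mu$ uniform on $[0,1]^D$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Theta=\{\theta:\sum_\nu e^{2|\nu|_\infty}|\widehat\theta(\nu)|^2\le c_D^2\}$, with $c_D>0$ small enough that $\|\theta\|_\infty\le1/2$ on $\Theta$. For $\beta\ge0$, some estimand has every smooth functional estimable at rate $(\log en)^\beta n^{-1/2}$ if and only if $D\le4+4\beta$.
\item Let $\Theta=\{\theta:\|\theta\|_{C^s}\le1/2\}$ with $s>0$, and put $\rho_n^{(\alpha)}:=\sup_{\|a\|_{C^\alpha}\le1}R_n(a)$. If $\alpha>D/4$, some estimand with $q_n\to0$ has $\rho_n^{(\alpha)}=O(n^{-1/2})$. If $0\le\alpha<D/4$, some estimand with $q_n\to0$ has
\[
\rho_n^{(\alpha)}=O\bigl(n^{-2(s+\alpha)/(4s+D)}\bigr),
\]
and no such estimand satisfies this with $o$ in place of $O$.
\end{enumerate}
\end{corollary}

Doubly robust rate conditions allow a smooth regression function to compensate for a rough Riesz representer. Part (ii) shows that this compensation does not deliver root-$n$ rates uniformly under misspecification. The threshold $D/4$ is the same for every $s$, although the weight is known.

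\subsection{One functional at a time}

The preceding limits can be avoided by giving up a common function $\theta_P$.

\begin{proposition}\label{prop:target}
Consider Example~\ref{ex:G}, and suppose $\int_0^1\sqrt{\log N(\eps)}\,d\eps<\infty$. For every smooth $\psi$ there is $\Psi:\cH\to\mathbb R$ with $\Psi=\psi$ on $\Theta$ such that $\Psi(f)$ can be estimated with mean absolute error $O(n^{-1/2})$, uniformly over $f\in\cH$.
\end{proposition}

Thus, when $\log N(\eps)\asymp\eps^{-p}$ with $0<p<2$, each smooth functional has an extension that is uniformly root-$n$ estimable. By Theorem~\ref{thm:threshold}, these extensions cannot all have the form $\psi(\theta_P)$ for one estimand.

\section{Conclusion}

In white noise, we have characterized the convex working models for which one estimand supports uniform root-$n$ inference on all smooth functionals. For larger models, one must restrict the distribution, restrict the functionals, or define the target separately for each functional. The rate conditions of \citet{vdl} take the first route. Their results are pointwise and are consistent with ours.

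Three questions remain open. The estimand \eqref{eq:soft} may leave $\Theta$ under misspecification, and we do not know the exact threshold when $\theta_P\in\Theta$ is required. For regression, our lower bounds need the hypercubes of Definition~\ref{def:dim}, so we have no characterization there for all convex models. Finally, Theorem~\ref{thm:poly} does not determine the best polynomial rate when the widths decay more slowly than $m^{-1/p}$.

\appendix

\section{Proofs for Section~\ref{sec:lower}}

Fix $M\ge1$ with $\|\theta_P\|\le M$ on $\cP$. Write $\theta_f:=\theta_{P_f}$ for $f\in\cN$, and set $\theta_f:=0$ otherwise. Every prior below has finite support, so the estimand need not be measurable.

\subsection{Technical lemmas}

A random element $F$ is \emph{$n$-hidden at $f$} if the likelihood ratio of the mixture $EP_F^n$ with respect to $P_f^n$ has second moment at most $4$ under $P_f^n$. With $\Delta=F-f$ and an independent copy $\Delta'$, direct calculation gives this second moment as
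\begin{equation}\label{eq:chi}
E\exp(n\ip\Delta{\Delta'})\quad\text{in case (G)},\qquad E\Bigl(1+\int\frac{\Delta\Delta'}{1-f^2}\,d\mu\Bigr)^n\quad\text{in case (R)}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $F$ be $n$-hidden at $f\in\cN$. Suppose $\psi$ maps the ball of radius $M$ into an interval of length $B$. Then
\[
E|\psi(\theta_F)-\psi(\theta_f)|\le3R_n(\psi)+B\Pr(F\notin\cN).
\]
\end{lemma}

\begin{proof}
Let $T$ have worst-case risk $R$. We may assume that $T$ lies in the given interval. Draw the data from $P_F^n$. Then $E|T-\psi(\theta_F)|\le R+B\Pr(F\notin\cN)$. Changing measure to $P_f^n$ and applying Cauchy--Schwarz gives $E|T-\psi(\theta_f)|\le2R$. Add the bounds and minimize over $T$.
\end{proof}

\begin{lemma}\label{lem:subg}
Let $d\ge2$, and let $S\subset\cH$ be a finite set of at least $e^d$ points with pairwise distances in $[\eps,b]$. There are $u\in\conv S$ and a centered random element $\xi$ with $u+\xi\in S$ such that
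\[
\|\xi\|\le b,\qquad E\|\xi\|^2\ge\eps^2/4,\qquad Ee^{\ip h\xi}\le\exp\{b^2\|h\|^2/(2d)\}\quad(h\in\cH).
\]
\end{lemma}

\begin{proof}
Put $s^2=b^2/d$ and $G(u)=\sum_{\theta\in S}\exp\{-\|\theta-u\|^2/(2s^2)\}$. Projecting $u$ onto $\conv S$ does not decrease $G$. Hence $G$ has a global maximizer $u\in\conv S$. Give $\theta\in S$ probability proportional to its term in $G(u)$, and let $\xi=\theta-u$. Then $\|\xi\|\le b$, and
\[
E\exp\{\ip h\xi-s^2\|h\|^2/2\}=G(u+s^2h)/G(u)\le1 .
\]
Expanding at $h=0$ gives $E\xi=0$. Evaluating $G$ at a point of $S$ shows that $G(u)\ge e^de^{-d/2}\ge2$. Each point therefore has probability at most $1/2$. For an independent copy $\xi'$, we get $E\|\xi\|^2=\frac12E\|\xi-\xi'\|^2\ge\eps^2/4$.
\end{proof}

\begin{lemma}\label{lem:ladder}
Suppose $\Theta$ has dimension $d$ at scale $\eps$. Put $\tau_j=2^j\eps$, and let $\tau_J\le1/4$. There are $u\in\conv\Theta$, with $u\in\Theta$ in case (R), and centered, finitely supported $X_0,\dots,X_J$, adapted to a filtration $(\mathcal G_j)$, with the following properties.
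\begin{enumerate}[label=(\alph*)]
\item $u+X_0\in\Theta$, $\ v_j:=E\|X_j\|^2=4^jv_0\ge\kappa\tau_j^2$, and $E[X_j\mid X_{j+1}]=X_{j+1}/4$.
\item $\|X_j\|_*\le4^{j+1}\eps$ and $E\|X_j\|_*^2\le16\tau_j^2$. Moreover,
\[
\Pr(\|X_j\|_*>t)\le2e^{-t^2/(32\tau_j^2)},\qquad Ee^{\ip h{X_j}}\le e^{8\tau_j^2\|h\|^2/d}.
\]
\item If $n\le\sqrt d/(100\tau_j^2)$, then $u+X_j$ is $n$-hidden at $u$. For $j<J$ and the same $n$, conditionally on $\mathcal G_j$, the element $u+X_{j+1}$ is $n$-hidden at $u+X_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (G).} Apply Lemma~\ref{lem:subg} with $b=4\eps$, and let $X_j$ be the sum of the first $4^j$ terms of an i.i.d.\ sequence of copies of $\xi$. Independence and exchangeability give (a). By \citet[Theorem 3.5]{pinelis}, a sum $\Delta$ of $m$ independent centered Hilbert-valued variables of norm at most $b$ satisfies $\Pr(\|\Delta\|>t)\le2\exp\{-t^2/(2mb^2)\}$. This and Lemma~\ref{lem:subg} give (b).

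Integrating the same tail bound gives $E\exp\{\|\Delta\|^2/(64m\eps^2)\}\le3$. For a sum of $m$ copies of $\xi$, we therefore have
\[
Ee^{n\ip\Delta{\Delta'}}\le E\exp\{8n^2m\eps^2\|\Delta'\|^2/d\}\le3
\]
whenever $512\,n^2m^2\eps^4\le d$. Taking $m=4^j$ and $m=3\cdot4^j$ proves (c).

\emph{Case (R).} Let $\omega^{(0)}$ be uniform on $\{-1,1\}^d$. Obtain $\omega^{(j+1)}$ from $\omega^{(j)}$ by flipping each coordinate independently with probability $1/4$. Set $X_j=\tau_j\sum_k\omega_k^{(j)}h_k$. Since $E[\omega^{(j)}\mid\omega^{(j+1)}]=\omega^{(j+1)}/2$, property (a) holds. Also $\|X_j\|_\infty\le\tau_j$ and
\[
\sum_k\ip h{h_k}^2\le\frac1d\sum_k\int|h_k|h^2\,d\mu\le\frac{\|h\|^2}d,
\]
which give (b).

Conditionally on the past signs, the increment is $\Delta=\tau_j\sum_k\zeta_kh_k$, where $\zeta_k=2\omega_k^{(j+1)}-\omega_k^{(j)}$. These variables are independent, centered and bounded by $3$, and each has range of length $4$. With $f=u+X_j$ we have $|f|\le3/4$, so $|\int h_k\Delta'/(1-f^2)\,d\mu|\le7\tau_j/d$. By $1+x\le e^x$ and Hoeffding's lemma, \eqref{eq:chi} is at most $\exp(98n^2\tau_j^4/d)\le4$. The same bound holds for $f=u$ and $\Delta=X_j$. This proves (c).
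\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

Take the sequence from Lemma~\ref{lem:ladder}, with $J$ chosen below, and define the average slopes
\[
\gamma_j:=E\ip{X_j}{\theta_{u+X_j}}/v_j .
\]
Since $u+X_0\in\Theta$ and $EX_0=0$, condition \eqref{eq:estimand} gives $\gamma_0=1$. Let $\pi_j:=2\exp\{-\delta^2/(32\tau_j^2)\}$, which bounds $\Pr(u+X_j\notin\cN)$ and increases with $j$.

\emph{Change between scales.} By property (a),
\[
E\ip{X_j}{\theta_{u+X_{j+1}}}=\tfrac14E\ip{X_{j+1}}{\theta_{u+X_{j+1}}}=v_j\gamma_{j+1}.
\]
Hence $v_j(\gamma_{j+1}-\gamma_j)=E\ip{X_j}{\theta_{u+X_{j+1}}-\theta_{u+X_j}}$. Let $n\le\sqrt d/(100\tau_j^2)$. Conditionally on $\mathcal G_j$, the weight $X_j$ is fixed. Apply Lemma~\ref{lem:hide} to this weight if $u+X_j\in\cN$, and use the trivial bound otherwise. We obtain
\[
v_j|\gamma_{j+1}-\gamma_j|\le E\Bigl[\|X_j\|_*\bigl(3\rho_n+2M\,1\{u+X_j\notin\cN\}+2M\,1\{u+X_{j+1}\notin\cN\}\bigr)\Bigr].
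\]
Cauchy--Schwarz and properties (a) and (b) now give
\begin{equation}\label{eq:step}
|\gamma_{j+1}-\gamma_j|\le\frac{12\rho_n+16M\sqrt{\pi_{j+1}}}{\kappa\tau_j}.
\end{equation}

\emph{The last scale.} Since $EX_J=0$, Cauchy--Schwarz gives $v_J\gamma_J^2\le E\|\theta_{u+X_J}-\theta_u\|^2$. We have $\|\theta_u\|_*\le M$; in case (R) this holds because $\theta_u=u$. The functional $\|\cdot-\theta_u\|^2$ therefore has risk at most $q_n+2M\rho_n$. For $n\le\sqrt d/(100\tau_J^2)$, Lemma~\ref{lem:hide} yields
\begin{equation}\label{eq:end}
\gamma_J^2\le\frac{3q_n+6M\rho_n+4M^2\pi_J}{\kappa\tau_J^2}.
\end{equation}

\emph{Summation.} The scales are geometric and $\sqrt{\pi_j}\lesssim\tau_j^2$. We can thus fix $\eps_0\in(0,\delta]$, depending only on $M,\delta,\kappa$, so that $\tau_J\le\eps_0$ implies
\[
\sum_{j<J}\frac{16M\sqrt{\pi_{j+1}}}{\kappa\tau_j}\le\frac14,\qquad\frac{4M^2\pi_J}{\kappa\tau_J^2}\le\frac1{32}.
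\]
For $\eps\le\eps_0$, choose $J$ with $\eps_0/2<\tau_J\le\eps_0$. Let $n_j$ be the largest power of two not exceeding $\sqrt d/(100\tau_j^2)$. Then $n_J\ge\sqrt d/(200\eps_0^2)$. Since $q_n,\rho_n\to0$, for $d$ at least some $d_0$ the $n_j$ are distinct positive integers and \eqref{eq:end} gives $|\gamma_J|\le1/4$. Summing \eqref{eq:step} gives
\[
\frac12\le\frac{12}\kappa\sum_{j<J}\frac{\rho_{n_j}}{\tau_j}\le\frac{12\sqrt{200}}{\kappa\,d^{1/4}}\sum_{j<J}\sqrt{n_j}\,\rho_{n_j}.
\]
As $24\sqrt{200}<340$, this proves \eqref{eq:multi}. \qed

\section{Proof for Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:blocks}, we have $\theta_P=f_P$ when $f_P\in\Theta$. In general, $\|\Pi_j\theta_P\|\le\bar\eps_j$.

\emph{Variational form.} The function $g_j(t)=t\varphi_j(t)$ is $1$-Lipschitz, strictly increasing on $[0,\bar\eps_j]$, and constant thereafter. Thus $g_j^{-1}(y)-y$ is nonnegative and nondecreasing on $[0,\bar\eps_j/\lambda_j]$, and vanishes on $[0,\eps_j]$. Set
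\[
\pen(\theta):=\sum_j\int_0^{\|\Pi_j\theta\|}\{g_j^{-1}(y)-y\}\,dy
\]
on the compact convex set of $\theta\in\overline{\bigoplus E_j}$ with $\|\Pi_j\theta\|\le\bar\eps_j/\lambda_j$ for all $j$. This penalty is convex and vanishes on $\Theta$. The penalized risk separates over blocks. In block $j$, its minimizer points along $\Pi_jf_P$ and has norm $g_j(\|\Pi_jf_P\|)$, which is \eqref{eq:soft}. Each block map is the proximal map of a convex function, and so is nonexpansive. Since $E\|\hat f_j^{(1)}-\Pi_jf_P\|^2\le\sigma^2d_j$, we obtain \eqref{eq:pilot}.

\emph{Error in one shrinkage factor.} Fix $j$ and drop it from the notation. Let $t=\|\Pi f_P\|$ and $U=\ip{\hat f^{(1)}}{\hat f^{(2)}}$. The two estimates are independent and unbiased, with covariance at most $\sigma^2I$. Hence $E(U-t^2)^2\le2\sigma^2t^2+b^4$.

Put $z=\max(\eps,b)$, $y=\max(t,z)$ and $Q=|\hat t-y|$. Since $|\hat t^2-y^2|\le|U-t^2|$, we have $Q\le|U-t^2|/y$. Using $\sigma\le b\le z$,
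\[
(EQ^2)^{1/2}\le\sqrt2\,\sigma+b^2/z=\eta\le5z/2 .
\]
The function $\varphi$ is $\lambda^{-1}$-Lipschitz in $\log t$. If $\hat t\ge y/2$, then $y|\log(\hat t/y)|\le2Q$. Otherwise $Q>y/2$, and $\hat t\ge z$ gives $y\log(y/\hat t)\le y^2/z\le4Q^2/z$. Therefore
\[
E\,t|\varphi(\hat t)-\varphi(y)|\le(2\eta+4\eta^2/z)/\lambda\le12\eta/\lambda .
\]
The difference $\varphi(y)-\varphi(t)$ vanishes unless $b>\max(t,\eps)$. In that case $t|\varphi(y)-\varphi(t)|\le t\log(b/t)/\lambda\le b/\lambda\le\eta/\lambda$. Altogether,
\begin{equation}\label{eq:factor}
E\,t|\varphi(\hat t)-\varphi(t)|\le13\eta/\lambda .
\end{equation}

\emph{Error of the estimator.} Given the first two parts of the sample, $T_n(a)$ is a sample mean of $Z(\hat a)$, where $\hat a=\sum_{j\le J}\varphi_j(\hat t_j)\Pi_ja$. Its conditional standard deviation is at most $\sigma\|a\|$. With $t_j=\|\Pi_jf_P\|$, its conditional bias is at most
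\[
\sum_{j\le J}\|\Pi_ja\|\,t_j|\varphi_j(\hat t_j)-\varphi_j(t_j)|+\sum_{j>J}\|\Pi_ja\|\,\bar\eps_j
\]
in absolute value. Now \eqref{eq:factor} gives \eqref{eq:lin}.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Preliminary facts}

\begin{lemma}\label{lem:boost}
Let $r_n>0$ satisfy $r_m\le\sqrt{n/m}\,r_n$ for $m\le n$, and let $\psi(\theta_P)$ be bounded on $\cP$. Suppose that for each $n$ some estimator has error at most $r_n$ with probability at least $3/4$ under every $P\in\cP$. Then $R_n(\psi)\le Cr_n$, where $C$ depends only on $r_1$ and the bound on $\psi(\theta_P)$.
\end{lemma}

\begin{proof}
For $t=1,\dots,n$, compute the estimator on $t$ disjoint groups of size $\lfloor n/t\rfloor$. Let $I_t$ be the closed interval of half-width $\sqrt{2t}\,r_n$ around the median. By Hoeffding's inequality, it misses the target with probability at most $e^{-t/8}$. Let $I_{n+1}$ be a fixed interval containing the range of the target. Its length is $O(\sqrt n\,r_n)$, since $\sqrt n\,r_n\ge r_1$.

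Report the midpoint of $\bigcap_{t'\ge t}I_{t'}$ for the smallest $t$ for which this intersection is nonempty. For any $t$, all intervals with $t'\ge t$ cover the target with probability $1-O(e^{-t/8})$. On that event the reported point lies in $I_t$, so the error is $O(\sqrt t\,r_n)$. Integrating this tail bound proves the claim.
\end{proof}

By Markov's inequality, the lemma converts our bounds on mean absolute error into bounds on $R_n$.

\begin{lemma}\label{lem:facts}
Assume \ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item If $r_n>0$ and $\sup_n\rho_n/r_n=\infty$, then $\sup_nR_n(a)/r_n=\infty$ for all $a$ in a dense $G_\delta$ set.
\item If the estimand has totally bounded range and $\rho_n\to0$, then $q_n\to0$.
\item In case (G), if $\rho_n\to0$ and $q_n\to0$, then $\Theta$ is totally bounded.
\item Let $e^{d(\eps)}$ be the largest size of a subset of $\Theta$ with pairwise distances in $[\eps,4\eps]$. Then $\log N(\eps)\le\log N(2\eps)+d(\eps)$.
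\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding and rescaling estimators shows that $a\mapsto R_n(a)$ is a seminorm. It is at most $M\|a\|_*$. Apply the Banach--Steinhaus theorem.

(b) Given $\zeta>0$, choose orthonormal $a_1,\dots,a_m$ with $\|a_i\|_*<\infty$ whose span is within $\zeta$ of every $\theta_P$. Then $\|\theta_P\|^2$ is within $\zeta^2$ of $\sum_i\ip{a_i}{\theta_P}^2$. Squaring estimators clipped to $[-M,M]$ gives $\limsup_nq_n\le\zeta^2$.

(c) Otherwise $\Theta$ contains an infinite $\eps$-separated set for some $\eps>0$. Fix $n$, and apply Lemma~\ref{lem:subg} with $b=1$ and $d\ge n^2+1$. By \eqref{eq:chi}, $u+\xi$ is $n$-hidden at $u$. Lemma~\ref{lem:hide} gives
\[
\eps^2/4\le E\|u+\xi-\theta_u\|^2\le3q_n+6M\rho_n ,
\]
which fails for large $n$.

(d) Take a maximal $\eps$-separated subset of $\Theta$ within each ball of a $2\eps$-cover.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

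Linear functionals and the squared norm are smooth, so (i) implies (ii).

\emph{(ii) implies (iii).} By Lemma~\ref{lem:facts}(a) and (c), $\rho_n=O(r_n)$ and $\Theta$ is totally bounded. Let $\eps\le\eps_0$ and $d=d(\eps)$. If $d\ge d_0$, Theorem~\ref{thm:multi} gives
\[
d^{1/4}\lesssim\{\log d+\log(1/\eps)\}^{1+\beta}.
\]
In either case, $d(\eps)\lesssim\log^{4+4\beta}(1/\eps)$. Iterating Lemma~\ref{lem:facts}(d) up to scale $\eps_0$ proves (iii).

\emph{(iii) implies a bound on the widths.} Suppose $w:=w_m/2>0$. Choose $\theta_0,\dots,\theta_m\in\Theta$ successively, with $\theta_k$ at distance more than $w$ from the span of its predecessors for $k\ge1$. Their simplex lies in $\Theta$ and has $m$-dimensional volume at least $w^m/m!\ge(w/m)^m$. A ball of radius $\eps$ covers volume at most $(2\eps)^m$ of it. Put $t=\log(2m/w)>1$ and $\eps=e^{-2t}$. Then
\[
mt=m\log\frac w{2m\eps}\le\log N(e^{-2t})\lesssim t^{5+4\beta}.
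\]
It follows that, for some $c>0$,
\begin{equation}\label{eq:width}
w_m\lesssim\exp\bigl(-c\,m^{1/(4+4\beta)}\bigr).
\end{equation}

\emph{Condition \ref{A1} and \eqref{eq:width} imply (i).} Put $d_j=2^{(4+4\beta)j}$. After decreasing $c$, there are subspaces $V_j$ of dimension at most $d_j$ with $\sup_{\theta\in\Theta}\dist(\theta,V_j)\lesssim e^{-c2^j}$. Let $E_j$ be the orthogonal complement of $V_1+\dots+V_{j-1}$ in $V_1+\dots+V_j$. Then $\dim E_j\le d_j$, and $\|\Pi_j\theta\|\lesssim e^{-c2^{j-1}}$ on $\Theta$. So \eqref{eq:blocks} holds with
\[
\lambda_j=1+c2^j/4,\qquad\eps_j=Ce^{-2\lambda_j},\qquad\bar\eps_j\lesssim e^{-\lambda_j},
\]
for a large constant $C$. Let $J$ be the first index with $e^{-\lambda_J}\le\sigma$. Then $2^J\lesssim\log en$ and $\sum_{j>J}\bar\eps_j\lesssim\sigma$.

For $j\le J-3$, we have $2\lambda_j\le2+\lambda_{J-1}/2\le2+\frac12\log(1/\sigma)$, and so $\eps_j\gtrsim\sqrt\sigma$. Since $d_j$ is at most a power of $\log en$, up to a constant,
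\[
\eta_j\le\sqrt2\,\sigma+b_j^2/\eps_j\lesssim\sigma+\sigma^{3/2}\sqrt{d_j}\lesssim\sigma .
\]
These blocks contribute $\sum_j\eta_j/\lambda_j\lesssim\sigma$. For the last three blocks, $\eta_j/\lambda_j\lesssim b_j/\lambda_j\lesssim\sigma2^{\beta J}\lesssim r_n$. Thus \eqref{eq:lin} is $O(r_n\|a\|)$, and \eqref{eq:pilot} is $O\{(\log en)^{4+4\beta}/n\}$.

Let $\nabla\psi$ be $L$-Lipschitz. The error of \eqref{eq:onestep} is at most
\[
\bigl|T_n(\nabla\psi(\hat\theta))-\ip{\nabla\psi(\hat\theta)}{\theta_P}\bigr|+\tfrac L2\|\hat\theta-\theta_P\|^2 .
\]
Both $\hat\theta$ and $\nabla\psi(\hat\theta)$ are bounded in norm by constants. Conditioning on $\hat\theta$ shows that the mean absolute error is $O(r_n)$, uniformly in $P$. Lemma~\ref{lem:boost} gives (i). \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

(i) Suppose $\rho_n=o(n^{-2/(4+p)})$. By Lemma~\ref{lem:facts}(b), $q_n\to0$ under either hypothesis on the estimand. In case (G), $\Theta$ is then totally bounded. If $d(\eps)=o(\eps^{-p})$, Lemma~\ref{lem:facts}(d) would give $\log N(\eps)=o(\eps^{-p})$. So in both cases $\Theta$ has dimension $d\gtrsim\eps^{-p}$ along a sequence $\eps\to0$.

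Along this sequence, $n_*:=\sqrt d/\eps^2\lesssim d^{(4+p)/(2p)}$. The left side of \eqref{eq:multi} is
\[
o\bigl(n_*^{1/2-2/(4+p)}\bigr)=o\bigl(n_*^{p/(8+2p)}\bigr)=o(d^{1/4}),
\]
a contradiction. The statement about individual weights follows from Lemma~\ref{lem:facts}(a).

(ii) Construct blocks as in the preceding proof, now with $d_j=2^j$, $\eps_j=C2^{-j/p}$ and $\lambda_j=1$. Choose $J$ with $\sigma2^{J/4}\asymp2^{-J/p}$. Since $\eta_j\le3b_j$, for $\|a\|\le1$ the bound \eqref{eq:lin} is $O(\sigma2^{J/4}+2^{-J/p})=O(n^{-2/(4+p)})$. Apply Lemma~\ref{lem:boost}. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

In case (G), there is a fixed $k$ such that $\log N(\eps)-\log N(2^k\eps)\gtrsim\eps^{-p}$ for small $\eps$. By Lemma~\ref{lem:facts}(d), the dimension hypothesis stated for case (R) then holds in case (G) as well.

Take a small scale $\eps$ with dimension $d\gtrsim\eps^{-p}$. Let $\Lambda\ge1$ be a constant to be chosen, and fix $J$ with $2^J\ge\Lambda^2$. Use Lemma~\ref{lem:ladder} and the slopes $\gamma_j$ from the proof of Theorem~\ref{thm:multi}. We bound $\gamma_J$ by entropy in place of \eqref{eq:end}.

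Write $\theta=\theta_{u+X_J}$. For small $\eps$, all the $u+X_j$ lie in $\cN$. Since $\dist(u,\Theta)\le4\eps$, condition \eqref{eq:quasi} gives $\|\theta-u\|\le(L+1)\|X_J\|+4L\eps$. Cover $\Theta$ by $N(\Lambda\eps)$ balls of radius $\Lambda\eps$. Let $S$ be the maximum of $|\ip{X_J}{g-u}|/\|g-u\|$ over their centers $g$, with $0/0=0$. Passing to a center near $\theta$,
\[
\ip{X_J}{\theta-u}\le\Lambda\eps\|X_J\|+S\,(\|\theta-u\|+\Lambda\eps).
\]
The exponential bound in Lemma~\ref{lem:ladder}(b) and a union bound give
\[
ES^2\lesssim\tau_J^2\{1+\log N(\Lambda\eps)\}/d\lesssim\tau_J^2\Lambda^{-p}
\]
for small $\eps$, with constants independent of $\Lambda$. Since $\Lambda\eps\le\tau_J/\Lambda$, Cauchy--Schwarz gives $\gamma_J\lesssim\Lambda^{-1}+(L+1)\Lambda^{-p/2}$. Fix $\Lambda$, and hence $J$, so that $\gamma_J\le1/2$.

Now choose the scale $\eps$ comparable to a sufficiently small multiple of $n^{-2/(4+p)}$, so that $n\le\sqrt d/(100\tau_J^2)$. Every $u+X_j$ is within $(4^{J+1}+4)\eps$ of $\Theta$ in $\|\cdot\|_*$. For large $C$, all of them therefore belong to the restricted model. The derivation of \eqref{eq:step} applies to that model, with no tail term. It gives
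\[
\frac12\le\gamma_0-\gamma_J\le\sum_{j<J}\frac{12\rho_n}{\kappa\tau_j}\le\frac{24\rho_n}{\kappa\eps},
\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}

(i) Truncating the Fourier series gives $w_m\lesssim\exp(-cm^{1/D})$. If $D\le4+4\beta$, then \eqref{eq:width} holds, and the last part of the proof of Theorem~\ref{thm:threshold} applies.

For the converse, let $F_m(x)=\{\sin(\pi mx)/(m\sin\pi x)\}^2$. This nonnegative trigonometric polynomial has Fourier coefficients $m^{-1}(1-|\nu|/m)_+$. Therefore
\[
\sum_{k=0}^{m-1}F_m(x-k/m)=1,\qquad\int_0^1F_m=\frac1m,\qquad\int_0^1F_m^2\ge\frac2{3m}.
\]
The $d=m^D$ tensor products of these translates satisfy Definition~\ref{def:dim} with $u=0$, $\kappa=(2/3)^D$ and $\eps=c_De^{-m}$. If the stated rate holds for every smooth functional, Lemma~\ref{lem:facts}(a) and Theorem~\ref{thm:multi} give $m^{D/4}\lesssim m^{1+\beta}$. Hence $D\le4+4\beta$.

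(ii) For the upper bounds, use the successive orthogonal complements of the spaces of piecewise polynomials of degree $\lceil\max(s,\alpha)\rceil$ on dyadic grids. Then $d_j\asymp2^{jD}$, we may take $\eps_j\asymp2^{-js}$, and $\|\Pi_ja\|\lesssim2^{-j\alpha}$. Set $\lambda_j=1$ and choose $J$ with $\sigma2^{JD/4}\asymp2^{-Js}$. The bound \eqref{eq:lin} is of order
\[
\sigma+\sigma\sum_{j\le J}2^{j(D/4-\alpha)}+2^{-J(s+\alpha)}.
\]
With Lemma~\ref{lem:boost}, this gives both rates. The same bound with $\alpha=0$, together with Lemma~\ref{lem:facts}(b), gives $q_n\to0$.

For the lower bound, take $d=m^D$ disjoint rescaled copies of a smooth bump of height one. They satisfy Definition~\ref{def:dim} with $u=0$ and $\eps\asymp d^{-s/D}$. The proof of Theorem~\ref{thm:multi} uses linear functionals only with the weights $X_j$ and $\theta_u$. Here $\theta_u=0$ and $\|X_j\|_{C^\alpha}\lesssim\tau_jd^{\alpha/D}$. So \eqref{eq:end} holds without its $\rho_n$ term, and \eqref{eq:step} holds with $\rho_n$ replaced by a multiple of $d^{\alpha/D}\rho_n^{(\alpha)}$. For large $d$,
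\[
\sum_{2^k\le n_*}2^{k/2}\rho_{2^k}^{(\alpha)}\gtrsim d^{1/4-\alpha/D},\qquad n_*=\sqrt d/\eps^2\asymp d^{(4s+D)/(2D)}.
\]
If $\alpha<D/4$ and $\rho_n^{(\alpha)}=o(n^{-2(s+\alpha)/(4s+D)})$, the left side is $o(n_*^{(D-4\alpha)/(8s+2D)})=o(d^{1/4-\alpha/D})$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:target}}

Let $\nabla\psi$ be $L$-Lipschitz. The functions $g_2=\frac L2\|\cdot\|^2$ and $g_1=\psi+g_2$ are convex, with Lipschitz gradients. For a countable dense subset $\Theta_0$ of $\Theta$, define
\[
\Gamma_i(f):=\sup_{\theta\in\Theta_0}\{g_i(\theta)+\ip{\nabla g_i(\theta)}{f-\theta}\},\qquad\Psi:=\Gamma_1-\Gamma_2 .
\]
By convexity and continuity, $\Gamma_i=g_i$ on $\Theta$, so $\Psi=\psi$ there. Estimate $\Gamma_i(f)$ by replacing $\ip{\nabla g_i(\theta)}f$ with the sample mean of $Z(\nabla g_i(\theta))$. The mean absolute error is at most $n^{-1/2}E\sup_{\theta\in\Theta_0}|W(\nabla g_i(\theta))|$. The set $\nabla g_i(\Theta)$ is bounded and has a finite entropy integral, because $\nabla g_i$ is Lipschitz. The expected supremum of $|W|$ over such a set is finite by the entropy bound of \citet{dudley}. \qed

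\end{document}
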